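# From Adversary Bounds to Running Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query lower bound does not constrain an algorithm that can read the program behind the oracle. We give two conditional theorems that carry lower bounds from the *classical adversary method* over to such algorithms, with no loss in the exponent. Both assume that satisfiability of general polynomial-size circuits with $n$ inputs takes time $2^{(1-o(1))n}$.

The first theorem uses the nonuniform form of this hypothesis and Learning with Errors (LWE). It applies to every query problem with $N$ positions, short symbols, efficiently checkable solutions and adversary bound $Q\ge N^{\Omega(1)}$. If the input is given by a program whose cost $T$ is a large enough polynomial in $N$, the problem needs time $Q^{1-o(1)}T$.

The second theorem uses subexponentially secure indistinguishability obfuscation and one-way functions. It applies to adversary arguments that can be list decoded, and holds for circuits of size $\mathrm{polylog}\,N$. Under its assumptions we obtain the exact exponents of the basic complete problems for PLS and PPAD. Finding a local minimum of a circuit on $\{0,1\}^n$ takes time $2^{(1/2\pm o(1))n}$, and End-of-Line takes time $2^{(1\pm o(1))n}$.

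Under the satisfiability hypothesis and LWE, we also show that the rate $\epsilon^{-4}$ of stochastic gradient descent has the optimal exponent, even for algorithms that read the code of the gradient estimator.

**Categories and Subject Descriptors:** F.1.3 [Complexity Measures and Classes]: Reducibility and Completeness

**Keywords:** Adversary method, succinct representation, local search, list decoding

## 1. INTRODUCTION

Many algorithms are called optimal because they match a lower bound on the number of oracle calls. In applications the oracle is usually a program, and an algorithm is free to inspect it. Suppose that one call takes time $T$ and that a problem needs $Q$ calls. Does the problem need time $QT$?

Dobzinski and Vondrák [9] answered a form of this question for one family of lower bounds. Using Unique-SAT and list decodable codes, they showed that symmetry gap bounds for submodular maximization hold for explicitly represented functions, unless $NP=RP$. Their method has two limits. It loses the quantitative content of the query bound. It also cannot reach total search problems such as local search, which are not NP-hard unless $NP=coNP$ [17].

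We treat a lower bound technique that is not tied to any class of problems, Aaronson's relational adversary method [1]. We keep the exponent, and we allow total search problems. The price is stronger assumptions. One is *Circuit-SETH*, which says that exhaustive search has the optimal exponent for satisfiability of general circuits. The others are cryptographic. Section 2 states them all.

**Theorem:** (informal)

- Assume nonuniform Circuit-SETH and LWE. Consider a problem with $N$ positions, short symbols, checkable solutions and adversary bound $Q\ge N^{\Omega(1)}$. It needs time $Q^{1-o(1)}T$ on programs of cost $T=N^C$, for every large constant $C$.
- Assume Circuit-SETH and subexponentially secure obfuscation and one-way functions. If the adversary argument is list decodable, the problem needs time $Q^{1-o(1)}$ already on circuits of size $\mathrm{polylog}\,Q$.

These results do not cover every randomized query lower bound. The birthday bound for finding collisions, for example, is beyond the adversary method.

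### Applications of the Main Theorem

**Corollary:** Assume Circuit-SETH and fix $\delta>0$. With subexponentially secure obfuscation and one-way functions:

1. Finding a local minimum of a polynomial-size circuit on $\{0,1\}^n$ needs time $2^{(1/2-\delta)n}$. This matches Aldous's algorithm [2].
2. End-of-Line on $\{0,1\}^n$ needs time $2^{(1-\delta)n}$ for polynomial-size circuits. This matches exhaustive search.

With LWE and the nonuniform hypothesis, for programs of cost $T=N^C$ with $C\ge2$:

3. Inverting a permutation of $[N]$ needs time $N^{1-\delta}T$. Local search on a grid with $N$ points and fixed dimension at least 4 needs time $N^{1/2-\delta}T$.
4. For rational $\alpha\in(\frac12,1)$, beating ratio $\alpha$ for maximizing a symmetric nonnegative submodular function on $n$ elements needs time $2^{(1-H(\alpha)-\delta)n}T$. Here $N=2^n$, and $H$ is the binary entropy.

With LWE, by an additional argument:

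5. Finding an $\epsilon$-stationary point from a stochastic gradient program of cost $T$ needs time $\epsilon^{-4+\delta}T$, where $T$ is a large polynomial in the dimension and $1/\epsilon$.

**Related work.** Barak et al. [5] showed that code can be more useful than an oracle for promise problems, if one-way functions exist. Impagliazzo et al. [16] showed that if code helps to decide a property of high sensitivity, then Circuit-SAT has a nontrivial algorithm. Their argument and that of [9] are one-sided: a fixed input is perturbed into inputs with a different answer.

Cryptographic hardness of PPAD and PLS is known [7, 14, 6]. The vertices in those constructions carry labels at least as long as the security parameter, so the bounds do not determine the exponent in terms of the number of vertices.

The closest work in method is by Ilango and Lombardi [15]. Following Komargodski et al. [18], they use obfuscation as a worst-case to average-case reduction, and they obtain optimally hard distributions of NP search problems from the worst-case hardness of Circuit-SAT. We use the same combination of assumptions to lift query bounds.

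In communication complexity, Göös and Pitassi [12] lift critical block sensitivity by a reduction from unique disjointness. Anshu, Ben-David and Kundu [3] lift the classical adversary bound and relate it to fractional critical block sensitivity. Our test is a computational counterpart of the symmetry argument in [12], with cryptography in place of the gadget.

### Our Approach

**Planting a change.** Take an input $X$ and $Q$ possible changes to it. Split the assignments of a circuit $\phi$ into $Q$ blocks, one for each change. The program applies a change exactly when its block contains a satisfying assignment. To evaluate one position, it lists the few changes that touch this position and searches only their blocks. This is the role of list decoding in [9].

**A string between two inputs.** An adversary argument pairs inputs $X,Y$ that have no common solution. Passing from $X$ to $Y$ may always alter one particular position, such as the solution of $X$, so this change cannot be planted. However, there is a string $Z$ that can be reached from either side by a change that rarely touches any fixed position. It need not be a legal input.

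**Forgetting the side.** We plant the change from $X$ to $Z$, and check whether the algorithm returns a solution of $X$. If $\phi$ is unsatisfiable, it does so with probability $2/3$. If $\phi$ has one satisfying assignment, the program computes $Z$, and cryptography hides whether it was built from $X$ or from $Y$. The check then succeeds with probability at most about $1/2$.

## 2. PRELIMINARIES

Algorithms are randomized random-access machines and must succeed with probability $2/3$. They are clocked, so their time bounds also hold on illegal inputs.

### 2.1 Circuit-SAT and Unique-SAT

HYPOTHESIS 2.1 (CIRCUIT-SETH). *For every $\delta>0$ there is $c$ such that no algorithm decides satisfiability of circuits with $n$ inputs and $n^c$ gates in time $2^{(1-\delta)n}$.*

*In the nonuniform version, the algorithm receives $2^{(1-\delta)n}$ bits of advice and only has to work for infinitely many $n$.*

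The hypothesis concerns unrestricted circuits. The algorithms of 2026 that refuted ETH and SETH for bounded clause width are not known to give time $(2-\epsilon)^n$ even for CNF formulas of unbounded width [19].

DEFINITION 2.2. *A* test *is a randomized procedure whose input is a circuit $\phi$. It passes with probability at least $0.65$ if $\phi$ is unsatisfiable, and at most $0.55$ if $\phi$ has exactly one satisfying assignment.*

LEMMA 2.3. *Suppose that for some $\delta>0$ and every $c$ there is a test for circuits with $n$ inputs and $n^c$ gates that runs in time $2^{(1-\delta)n}$. Then Circuit-SETH is false. The same holds for the nonuniform versions of both statements.*

PROOF. Valiant and Vazirani [25] add random parity constraints to $\phi$, using $O(n^2)$ gates and no new inputs. An unsatisfiable circuit stays unsatisfiable. A satisfiable circuit becomes uniquely satisfiable with probability $\Omega(1/n)$. Generate $O(n)$ such circuits and estimate the pass probability of each. Answer "satisfiable" if some estimate is below $0.6$. □

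### 2.2 Obfuscation

An *indistinguishability obfuscator* $\mathcal O$ runs in polynomial time and maps a circuit to an equivalent circuit. Its outputs on two equivalent circuits of equal size are indistinguishable.

The *obfuscation assumption* is that such obfuscators and one-way functions exist with subexponential security. This means that for some $\beta>0$, circuits of size $2^{\lambda^\beta}$ have advantage at most $2^{-\lambda^\beta}$, where $\lambda$ is the security parameter.

We use two kinds of *tables*, each with a notion of *switch*. All lengths are polynomial in $\lambda$.

- A *function table* is a map $\rho:\{0,1\}^\ell\to\{0,1\}^b$. A switch replaces $\rho$ by $\rho\oplus\Delta$, where $\Delta$ is given by a polynomially long list of its nonzero entries.
- A *permutation table* is a permutation $\rho$ of $\{0,1\}^\ell$ together with its inverse. A switch replaces $\rho$ by $\tau\circ\rho$, where $\tau$ is a transposition.

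If a circuit $R$ computes a table and $\sigma$ is a switch, we write $\sigma R$ for the obvious circuit computing the switched table.

LEMMA 2.4. *Under the obfuscation assumption, each kind of table has an efficiently samplable random circuit $R$ with the following property. For every fixed switch $\sigma$, the circuits $\mathcal O(R)$ and $\mathcal O(\sigma R)$ are subexponentially indistinguishable. Both are padded to a suitable polynomial size before obfuscation.*

PROOF. For function tables, let $R$ be a puncturable pseudorandom function [23]. Its key can be punctured at the support $A$ of $\Delta$. The punctured key evaluates $\rho$ outside $A$, and $v=\rho|_A$ remains pseudorandom given this key.

Replace $R$ by the equivalent circuit that holds the punctured key and $v$. Then replace $v$ by a uniform string, whose distribution does not change when $\Delta|_A$ is added. Undoing the two replacements leads to $\mathcal O(\sigma R)$.

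For permutation tables, let $R$ be a permutable pseudorandom permutation. Shmueli and Zhandry [24] construct these, with subexponential security, under our assumption. From a key for $\rho$ and a transposition $\tau$ one can derive keys $k_0,k_1$ that evaluate $\rho$ and $\tau\circ\rho$ respectively, in both directions. The distributions of $k_0$ and $k_1$ are indistinguishable. The circuits that use these keys are equivalent to $R$ and $\sigma R$, so the claim follows from the security of $\mathcal O$. □

### 2.3 Laconic Function Evaluation

By *LWE* we mean hardness of Learning with Errors, with subexponential modulus-to-noise ratio, against polynomial-size circuits. We use it through the next theorem and through the existence of injective one-way functions with a public key [21].

THEOREM 2.5 (QUACH, WEE AND WICHS [22]). *Under LWE there are a constant $c_0$ and a scheme as follows. Let $C$ be a circuit whose input length, output length and depth are at most $k$.*

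1. *Public parameters for $C$ are generated in time $|C|(\lambda k)^{c_0}$.*
2. *Using them, anyone can encrypt an input $r$ in time $(\lambda k)^{c_0}$.*
3. *From $C$, the parameters and the ciphertext, a deterministic procedure recovers $C(r)$ in time $|C|(\lambda k)^{c_0}$.*
4. *If $C,r,r'$ are fixed, have size polynomial in $\lambda$, and satisfy $C(r)=C(r')$, then polynomial-size circuits that see the parameters cannot distinguish encryptions of $r$ and $r'$.*

Encryption is public, so item 4 extends to polynomially many ciphertexts by a hybrid argument. A negligible probability of incorrect decryption would not affect our proofs.

### 2.4 List Decodable Codes

Section 5 needs a code that can be decoded from a real vector.

LEMMA 2.6. *For integers $k,R$ there are rational unit vectors $c(w)\in\mathbb R^D$, indexed by $w\in\{0,1\}^k$, with $D=\mathrm{poly}(k,R)$. They are computable in polynomial time. Given rational $x$ with $\|x\|\le R$, one can compute in polynomial time a list containing every $w$ with $|\langle x,c(w)\rangle|\ge\frac12$.*

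PROOF. Take a binary code of polynomial length that is efficiently list decodable from agreement $\frac12+\frac1{32R^2}$ [13]. By repetition we may assume that its length $D$ is a square. Write its codewords with entries $\pm D^{-1/2}$.

Suppose that $\langle x,c(w)\rangle\ge\frac12$; the other sign is symmetric. Put $\kappa=4R^2$ and clip the coordinates of $x$ at $\pm\kappa/\sqrt D$. Coordinate $i$ moves by at most $x_i^2\sqrt D/\kappa$, so the inner product remains at least $\frac14$.

Multiply the clipped vector by $\sqrt D/\kappa$ to obtain $z\in[-1,1]^D$. Its average product with the signs of $c(w)$ is at least $1/(16R^2)$. The vector $z$ is the mean of the strings $(\mathrm{sign}(z_i-t))_i$ over uniform $t\in[-1,1]$. There are at most $D+1$ such strings, and one of them has the required agreement. Decode them all. □

## 3. WARMUP: LOCAL SEARCH ON THE HYPERCUBE

We are given a circuit computing $f:\{0,1\}^n\to\mathbb Z$, and we want a point that no single bit flip improves. This is the original PLS-complete problem [17]. Aldous [2] samples about $2^{n/2}$ points and descends from the best one, which takes $2^{n/2}\mathrm{poly}(n)$ evaluations.

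THEOREM 3.1. *Assume Circuit-SETH and the obfuscation assumption. For every $\delta>0$ there is $c$ such that no algorithm finds a local minimum of every circuit with $n$ inputs and $n^c$ gates in time $2^{(1/2-\delta)n}$. This holds even if the local minimum is promised to be unique.*

**A path with a clock.** Let $n=2q$ and $Q=2^q$. As in Zhang's query bound [26], half of the coordinates serve as a clock. We write a point as $(t,w)$, where the first $q$ bits are the Gray code of $t\in\{0,\dots,Q-1\}$ and $w\in\{0,1\}^q$.

Let $\rho$ be a function table that assigns a $q$-bit string to each dyadic subinterval of $\{1,\dots,Q\}$. Put
$$w_0=0,\qquad w_t=\bigoplus_{I\ni t}\rho(I)\quad(1\le t\le Q).$$
For $0\le k\le q$, let $v_{t,k}$ take its first $k$ bits from $w_{t+1}$ and its other bits from $w_t$. The points $(t,v_{t,k})$ form the *path*. Define
$$X_\rho(t,w)=\begin{cases}-(q+1)t-k&\text{if $k$ is the largest index with }w=v_{t,k},\\ \text{the Hamming weight of the point}&\text{if the point is off the path.}\end{cases}$$

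**Shifting the rest of the path.** View a nonzero $j\in\{0,1\}^q$ also as an integer. Partition $\{j+1,\dots,Q\}$ into at most $q$ dyadic intervals. The switch $\sigma_j$ XORs the string $j$ into the entries of $\rho$ at these intervals. It replaces $w_t$ by $w_t\oplus j$ for $t>j$ and leaves the earlier labels alone. Finally, take the pointwise minimum
$$Z_{\rho,j}=\min\{X_\rho,\,X_{\sigma_j\rho}\}.$$

LEMMA 3.2. *The following hold for all $\rho$ and all $j\ne0$. Here "efficiently" means in time $\mathrm{poly}(q)$ with oracle access to $\rho$.*

- **(D1)** *$X_\rho$ and $X_{\sigma_j\rho}$ have no common solution.*
- **(D2)** *$Z_{\rho,j}=Z_{\sigma_j\rho,j}$.*
- **(D3)** *Given a position $i$, one can efficiently compute a list containing every $j$ with $Z_{\rho,j}(i)\ne X_\rho(i)$.*
- **(D4)** *One can efficiently evaluate $X_\rho(i)$ and $Z_{\rho,j}(i)$, and recognize the solutions of $X_\rho$.*

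PROOF. The origin is on the path, and all values on the path are nonpositive. So a point off the path improves when one of its ones is cleared.

Consider a point on the path, with largest index $k$. If $k<q$, it improves by moving to $(t,v_{t,k+1})$. If $k=q$ and $t<Q-1$, it improves by advancing the clock. Hence the only local minimum is $(Q-1,w_Q)$. The switch moves it to $(Q-1,w_Q\oplus j)$, which proves (D1).

Property (D2) holds because $\sigma_j$ is an involution. Property (D4) holds because each label involves $q+1$ table entries.

For (D3), suppose that $X_{\sigma_j\rho}(t,w)<X_\rho(t,w)$. Neither function exceeds the Hamming weight, so $(t,w)$ is on the switched path. Also $t\ge j$, since the earlier layers are unchanged. If $t>j$, the switched path in layer $t$ consists of the strings $v_{t,k}\oplus j$. Therefore
$$j\in\{t\}\cup\{w\oplus v_{t,k}:0\le k\le q\}.\qquad\square$$

PROOF OF THEOREM 3.1. Suppose that for some $\delta>0$ and every $c$, an algorithm $\mathcal A$ solves the problem on circuits with $q^c$ gates in time $2^{(1-\delta)q}$. We construct a test for polynomial-size circuits $\phi$ with $q$ inputs. The test fails at once if $\phi(0)=1$.

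For a circuit $W$ computing a table $\omega$, define a circuit $C_W$ as follows. On position $i$, it computes the list from (D3). If some $j$ in the list satisfies $\phi$, it outputs $Z_{\omega,j}(i)$. Otherwise it outputs $X_\omega(i)$.

Let $E(W)$ be the experiment that runs $\mathcal A$ on $\mathcal O(C_W)$ and passes if the answer is a solution of $X_\omega$. The test is $E(R)$, where $R$ is the random circuit of Lemma 2.4. We denote its table by $\rho$.

Take $\lambda=\lceil q^{2/\beta}\rceil$, where $\beta$ is small enough for both $\mathcal O$ and Lemma 2.4. Security then holds against circuits of size $2^{O(q)}$, which can run these experiments. Pad all the circuits $C_W$ used below to one polynomial size, and choose $c$ large enough for their obfuscations.

If $\phi$ is unsatisfiable, then $C_R$ computes $X_\rho$. The test passes with probability at least $2/3$.

Now let $j$ be the only satisfying assignment. By (D3), each $C_W$ computes $Z_{\omega,j}$ at every position. Writing $\approx$ for equality up to $o(1)$, we have
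$$\Pr[E(R)]\approx\Pr[E(\mathcal O(R))]\approx\Pr[E(\mathcal O(\sigma_jR))]\approx\Pr\big[\mathcal A(\mathcal O(C_R))\text{ solves }X_{\sigma_j\rho}\big].$$
The middle step is Lemma 2.4. For the outer steps, fix $R$ and the inner obfuscation. The circuits $C_R$, $C_{\mathcal O(R)}$ and $C_{\mathcal O(\sigma_jR)}$ are equivalent, the last by (D2), so their obfuscations are indistinguishable.

By (D1), the first and last probabilities in the display sum to at most 1. Hence the test passes with probability at most $\frac12+o(1)$. It runs in time $2^{(1-\delta)q}\mathrm{poly}(q)$, and Lemma 2.3 gives a contradiction. □

## 4. TIME LOWER BOUNDS FROM THE ADVERSARY METHOD

**Query problems.** For each $N$ in an infinite set, a *query problem* specifies a set of legal inputs $x\in\Sigma^N$ and a nonempty set of solutions for each of them. A *program of cost $T$* for $x$ is a deterministic program of length at most $T$ that maps each $i\in[N]$ to $x_i$ within $T$ steps.

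DEFINITION 4.1 (ADVERSARY BOUND, AFTER [1]). *Let $(X,Y)$ be a random pair of legal inputs that never have a common solution. Put*
$$\theta_1(x,i)=\Pr[Y_i\ne x_i\mid X=x],\qquad \theta_2(y,i)=\Pr[X_i\ne y_i\mid Y=y].$$
*The pair gives* adversary bound $Q$ *if $\min\{\theta_1(x,i),\theta_2(y,i)\}\le1/Q$ whenever $(x,y)$ is in its support and $x_i\ne y_i$.*

Such a pair shows that $\Omega(Q)$ randomized queries are necessary. Our first theorem does not require it to be efficiently samplable.

THEOREM 4.2. *Assume nonuniform Circuit-SETH and LWE. Fix $\gamma,\delta>0$ and $C\ge2$. Consider a query problem such that:*

- *its symbols have $N^{o(1)}$ bits;*
- *the solution set of each legal input is recognized by a circuit of size $N^C$;*
- *it has adversary bound $Q\ge N^\gamma$.*

*Then no algorithm solves it in time $Q^{1-\delta}T$ on all programs of cost $T=N^C$.*

The second theorem covers circuits that are exponentially smaller than the input they describe.

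DEFINITION 4.3. *Consider query problems indexed by $q=1,2,\dots$, whose positions and symbols have $\mathrm{poly}(q)$ bits. A* decodable adversary *consists of:*

- *one of the two kinds of tables, with lengths $\mathrm{poly}(q)$;*
- *a switch $\sigma_j$ for each nonzero $j\in\{0,1\}^q$, computable from $j$ in polynomial time;*
- *legal inputs $X_\rho$ and arbitrary strings $Z_{\rho,j}$ satisfying (D1)–(D4).*

THEOREM 4.4. *Assume Circuit-SETH and the obfuscation assumption. If a problem has a decodable adversary, then for every $\delta>0$ there is $c$ such that no algorithm solves it in time $2^{(1-\delta)q}$ on all legal inputs given by circuits with $q^c$ gates.*

PROOF. The proof of Theorem 3.1 used only (D1)–(D4) and Lemma 2.4, so it applies without change. □

**Applications.** End-of-Line is the defining problem of PPAD [20]. A circuit gives the successor and the predecessor, if any, of each vertex in $\{0,1\}^n$, and vertex $0$ has no predecessor. We must find a vertex with no successor, or a nonzero vertex with no predecessor. Unused vertices carry loops.

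COROLLARY 4.5. *Under the assumptions of Theorem 4.4, for every $\delta>0$ there is $c$ such that End-of-Line with $n^c$ gates cannot be solved in time $2^{(1-\delta)n}$.*

PROOF. Use permutation tables with $q=n$, and let $\sigma_j$ compose with the transposition $(0\ j)$. The graph $X_\rho$ has all the edges $v\to\rho(v)$ except the one entering $0$. Its only solution is $\rho^{-1}(0)$, and the switch changes this to $\rho^{-1}(j)$. This gives (D1).

Let $Z_{\rho,j}$ also omit the edge entering $j$. The remaining edges are unaffected by the switch, which gives (D2). The entry at $v$ differs from that of $X_\rho$ only if $j\in\{v,\rho(v)\}$, which gives (D3). Property (D4) is immediate. □

COROLLARY 4.6. *Under the assumptions of Theorem 4.2, let $T=N^C$ with $C\ge2$, and let $\delta>0$. Finding the preimage of $1$ under a permutation of $[N]$ needs time $N^{1-\delta}T$. Local search on a grid $[s]^d$, with fixed $d\ge4$ and $N=s^d$, needs time $N^{1/2-\delta}T$.*

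PROOF. Let $X$ be a uniform permutation. Obtain $Y$ by exchanging its entry $1$ with a uniformly chosen other entry. At each of the two changed positions, one of $\theta_1,\theta_2$ equals $1/(N-1)$.

For grids, Zhang [26] proves adversary bound $\Omega(s^{d/2})$ for reading a bit stored at the unique local minimum. Local search followed by one evaluation reads this bit. □

We also return to the first problem studied in [9].

COROLLARY 4.7. *Under the assumptions of Theorem 4.2, fix a rational $\alpha\in(\frac12,1)$, $C\ge2$ and $\delta>0$. Beating ratio $\alpha$ for maximizing a symmetric nonnegative submodular function on $n$ elements needs time $2^{(1-H(\alpha)-\delta)n}T$ on programs of cost $T=2^{Cn}$.*

PROOF. We modify the pair of functions used in [9, Section 3]. Put $\xi=2\alpha-1$. Define $g$ on $[0,2]$ by $g(s)=g(2-s)$ and
$$g(s)=s\quad(0\le s\le\xi),\qquad g(s)=\alpha-\frac{(1-s)^2}{2(1-\xi)}\quad(\xi\le s\le1).$$
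Let $A$ be a uniformly random set of $n/2$ elements. For a set $S$, write $a=2|S\cap A|/n$ and $b=2|S\setminus A|/n$. Define
$$X(S)=g(a+b),\qquad Y(S)=g(a+b)+\frac{\max\{|a-b|-\xi,0\}^2}{2(1-\xi)}.$$

Both functions are symmetric and nonnegative, and both expressions are continuously differentiable in $(a,b)$. The function $g$ is concave. Where $|a-b|>\xi$ we have $\xi<a+b<2-\xi$, so $g''=-1/(1-\xi)$ there. Thus all second partial derivatives are nonpositive wherever they exist, and both functions are submodular.

The function $X$ does not depend on $A$ and has maximum $\alpha$, whereas $Y(A)=1$. They differ at $S$ only if $A$ or its complement is within Hamming distance $(1-\alpha)n$ of $S$. This has probability at most $2(n+1)2^{-(1-H(\alpha))n}$. Apply Theorem 4.2 to the problem of deciding whether the maximum is at most $\alpha$ or at least $1$. □

### 4.1 The intermediate string

We turn to the proof of Theorem 4.2. The first step is information-theoretic; compare [3].

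LEMMA 4.8. *If $(X,Y)$ gives adversary bound $Q$, there is a jointly distributed string $Z$ such that, for every $i$,*
$$\Pr[Z_i\ne X_i\mid X]\le1/Q\qquad\text{and}\qquad\Pr[Z_i\ne Y_i\mid Y]\le1/Q.$$
*Moreover, $Q\le2N$.*

PROOF. Set $Z_i=Y_i$ if $\theta_1(X,i)\le1/Q$, and $Z_i=X_i$ otherwise. The first inequality is immediate.

If $Z_i\ne Y_i$, then $X_i\ne Y_i$ and $\theta_1(X,i)>1/Q$, so $\theta_2(Y,i)\le1/Q$. This gives the second inequality.

Finally, $X\ne Y$, so $Z$ always differs from one of them. A union bound gives $1\le2N/Q$. □

### 4.2 The reduction

Suppose that an algorithm $\mathcal A$ contradicts Theorem 4.2. We may assume $\gamma,\delta<1$. Put $\mu=\gamma\delta$.

Let $2^q$ be the largest power of two that is at most $Q$, and let $B$ be the largest power of two that is at most $TN^{-\mu/2}$. Define $n$ by $2^n=2^qB$. Then $n=\Theta(\log N)$ and
$$\tfrac14\,QTN^{-\mu/2}\le2^n\le2N^{C+1}.\tag{1}$$
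We construct a test for circuits $\phi$ with $n$ inputs and $n^c$ gates. The first $q$ bits divide the assignments into $2^q$ *blocks* of size $B$.

**Sampling the changes.** Toss a fair coin to choose one side, $X$ or $Y$, and sample an input $W$ from that side. For each block $j$, independently sample $Z^j$ from the conditional distribution of $Z$ given that the chosen side equals $W$.

Let $J_i=\{j:Z^j_i\ne W_i\}$ and $K=\lceil\log_2N\rceil$. By Lemma 4.8,
$$\Pr\big[\,|J_i|>K\text{ for some }i\,\big]\le N\binom{2^q}{K+1}Q^{-K-1}\le\frac N{(K+1)!}=o(1).\tag{2}$$
The *record* $r_i$ consists of $W_i$ and the pairs $(j,Z^j_i)$ for $j\in J_i$. It keeps at most $K$ pairs and is padded with blanks.

**Encoding the input.** A circuit $C_\phi$ reads a record and exhaustively searches the blocks named in it. If one of them contains a satisfying assignment, it outputs the symbol paired with the first such block. Otherwise it outputs the first entry of the record. This circuit has size $BN^{o(1)}$. Its depth, input length and output length are $N^{o(1)}$.

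Apply Theorem 2.5 with $\lambda=\lceil N^{\mu/(4c_0)}\rceil$. The program $\Pi$ contains $C_\phi$, the public parameters and encryptions of all $N$ records. On input $i$ it decrypts ciphertext $i$. For large $N$, its length, its running time and the time to build it from the records are at most
$$(B+N)N^{\mu/4+o(1)}\le T.$$
The test runs $\mathcal A$ on $\Pi$ and passes if the answer is a solution of $W$.

CLAIM 4.9. *The test passes with probability at least $\frac23-o(1)$ if $\phi$ is unsatisfiable, and at most $\frac12+o(1)$ if $\phi$ has exactly one satisfying assignment.*

PROOF. In the first case, $\Pi$ is a program of cost $T$ for the legal input $W$.

In the second case, let $j$ be the block of the satisfying assignment. For any string $z$, let $\Pi[z]$ be the program built in the same way from records that contain $z_i$ and no pairs.

Outside the event in (2), we have $C_\phi(r_i)=Z^j_i$ for all $i$. Fix such a sample. The rest of the experiment has circuits of size $\mathrm{poly}(N)=\mathrm{poly}(\lambda)$. By Theorem 2.5, replacing $\Pi$ by $\Pi[Z^j]$ changes the pass probability by $o(1)$. This bound is uniform over $\phi$ and the sample, because security holds against nonuniform distinguishers.

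Depending on the coin, $(W,Z^j)$ is distributed as $(X,Z)$ or as $(Y,Z)$. So, up to $o(1)$, the pass probability is
$$\tfrac12\Pr[\mathcal A(\Pi[Z])\text{ solves }X]+\tfrac12\Pr[\mathcal A(\Pi[Z])\text{ solves }Y].$$
These two events are disjoint. □

**Fixing the samples.** The records do not depend on $\phi$, and there are $2^{\mathrm{poly}(n)}$ circuits $\phi$. By Hoeffding's inequality and a union bound, some list of $\mathrm{poly}(n)$ samples gives every pass probability to within $0.01$. The advice holds this list, together with a circuit recognizing the solutions of each sampled $W$. The test picks a random member of the list.

By (1), the running time and the length of the advice are at most
$$Q^{1-\delta}T\cdot\mathrm{poly}(n)\le2^nN^{-\mu/2+o(1)}\le2^{(1-\delta')n},\qquad\delta'=\frac{\mu}{3(C+1)}.$$
The constant $\delta'$ does not depend on $c$. Lemma 2.3 completes the proof of Theorem 4.2. □

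## 5. STOCHASTIC GRADIENT DESCENT

Our last problem has a polynomial query bound and infinitely many positions, so neither general theorem applies directly. We use list decoding to reduce each evaluation to one of polynomially many expensive computations.

Let $f:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient, and let $f(0)-\inf f\le\Delta$. A *stochastic gradient program of cost $T$* has length at most $T$. On a rational point $x$ and a seed $t$, it returns a vector $g(x,t)$ in time $T$ plus a fixed polynomial in the bit length of $x$. For every $x$ and a uniform seed,
$$\mathbf E\,g(x,t)=\nabla f(x),\qquad\mathbf E\,\|g(x,t)-\nabla f(x)\|^2\le\sigma^2.$$
The goal is to output, in binary, a point with $\|\nabla f(x)\|\le\epsilon$.

Put $\nu=\Delta L\sigma^2\epsilon^{-4}$. For $\sigma\ge\epsilon$, stochastic gradient descent makes $O(\nu)$ calls [10], and this is optimal in the oracle model [4].

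THEOREM 5.1. *Assume Circuit-SETH and LWE. For all $\delta>0$ and $C$, no algorithm that is given the program and the parameters solves this problem in time $\nu^{1-\delta}T$ on every instance with $T\ge(d\nu)^C$.*

**The function.** We use a piecewise polynomial variant of the chain in [8, 4]. Fix a nondecreasing $C^2$ piecewise polynomial $\psi$, with rational data, that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let
$$\Phi(s)=\int_{-\infty}^s\big(1-\psi(|u|/2)\big)\,du.$$
Then $0\le\Phi\le4$, $\Phi'\ge0$, and $\Phi'=1$ on $[-1,1]$.

For orthonormal vectors $u_1,\dots,u_M$, write $y_i=\langle u_i,x\rangle$ and $y_0=1$. Let $R$ be a large constant multiple of $M$. Define
$$G(x)=-\sum_{i=1}^M\psi(y_{i-1})\Phi(y_i),\qquad\chi(x)=1-\psi(\|x\|^2/R^2),\qquad f=\chi G+\tfrac14\|x\|^2.$$
Let $f_j$ be the same expression with $u_{j+1},\dots,u_M$ replaced by zero.

LEMMA 5.2.

1. *$f$ satisfies the conditions above with $L=O(1)$ and $\Delta=4M$.*
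2. *If $\|\nabla f(x)\|\le\frac14$, then $\|x\|<R$ and $y_M\ge1$.*
3. *If $j<M$ and $|y_i|<\frac12$ for all $i>j$, then $\nabla f(x)=\nabla f_{j+1}(x)$ and $\|\nabla f_{j+1}(x)-\nabla f_j(x)\|=O(1)$.*

PROOF. We have $-4M\le G\le0$ and $\|\nabla G\|=O(\sqrt M)$. The Hessian of $G$ in the coordinates $y$ is tridiagonal with bounded entries. Also $\|\nabla\chi\|=O(1/R)$ and $\|\nabla^2\chi\|=O(1/R^2)$. The product rule gives item 1.

If $\|x\|^2\ge R^2/2$, then $\|\nabla f\|\ge\|x\|/2-O(\sqrt M)>1$. Otherwise $\chi=1$ near $x$. Suppose that some $y_i<1$, and take the first such $i$. Then
$$\langle\nabla f,u_i\rangle\le-\Phi'(y_i)+y_i/2\le-\tfrac12,$$
both when $y_i\ge-1$ and when $y_i<-1$. This proves item 2.

In item 3, all terms with $i\ge j+2$ vanish near $x$. There we have $f=f_{j+1}$ and
$$f_{j+1}-f_j=-\chi\,\psi(y_j)\big(\Phi(y_{j+1})-\Phi(0)\big),$$
whose gradient is bounded. □

PROOF OF THEOREM 5.1. Suppose that $\mathcal A$ is such an algorithm, with $\delta<1$. Let $\phi$ have $n$ inputs, and put $M=2^{\lfloor\zeta n\rfloor}$ and $\lambda=\lceil M^\eta\rceil$. The small constants $\zeta,\eta>0$ are chosen at the end. Divide the assignments into $M^2$ equal blocks, indexed by $(i,b)\in[M]\times\mathbb Z_M$.

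**Locked labels.** Let $h$ be an injective one-way function with a hard-core bit $e$ [11]. The *tag* of a string $s$ is $(h(s),e(s))$. Flipping its last bit gives a string that is not the tag of anything. For random $s$, the flip cannot be detected.

A circuit $C_\phi$ takes a block, a flag and a string $s$. It outputs $s$ if the flag is $1$ or the block contains a satisfying assignment. Otherwise it outputs $\bot$.

For each level $i\in[M]$, choose independent uniform $a_i,b_i\in\mathbb Z_M$. For each $t\in\mathbb Z_M$, choose a random $s_{i,t}$. Publish its tag and an encryption, under Theorem 2.5, of
$$\big((i,\,t+b_i),\ \mathbf 1[t=a_i],\ s_{i,t}\big).$$
A pair $(t,s)$ *matches* level $i$ if the tag of $s$ is the one published at $(i,t)$.

Split the coordinates of $\mathbb R^d$ into $M$ groups. A sequence of pairs for levels $1,\dots,i$ determines a vector $u_i$: pad the sequence to a fixed length, encode it by Lemma 2.6, and place the codeword in group $i$. The vectors $u_1,\dots,u_M$ are orthonormal, and $d=\mathrm{poly}(M)$.

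**The program.** On input $(x,t)$ with $t\in\mathbb Z_M$, the program returns $x/2$ if $\|x\|>R$. Otherwise it does the following.

- It list decodes every group of $x$. It finds the largest $j$ for which group $j$ yields a sequence matching levels $1,\dots,j$, taking $j=0$ if there is none. This sequence determines $u_1,\dots,u_j$.
- If $j=M$, it returns $\nabla f_M(x)$. Otherwise it decrypts ciphertext $(j+1,t)$.
- If the result is $\bot$, it returns $\nabla f_j(x)$. If the result is $s$, it appends $(t,s)$ to the sequence and returns $\nabla f_j+M(\nabla f_{j+1}-\nabla f_j)$.

**The test.** Run $\mathcal A$ with $\epsilon=\frac14$, $\Delta=4M$, $L=\Theta(1)$ and $\sigma^2=\Theta(M)$, so that $\nu=\Theta(M^2)$. Truncate the answer toward zero to $O(\log d)$ binary places, and fail if its norm exceeds $R$. Decode the last group and take the first sequence that matches all levels. Pass if such a sequence exists and its seeds are $a_1,\dots,a_M$.

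**If $\phi$ is unsatisfiable.** Every ciphertext with $t\ne a_i$ decrypts to $\bot$. Replace the string inside each of them by zero, and then flip the last bits of the corresponding tags. The whole experiment takes time $\mathrm{poly}(\lambda)$, so both changes are indistinguishable.

Now only $(a_i,s_{i,a_i})$ matches level $i$. These pairs determine $u_1,\dots,u_M$, and hence $f$. By Lemma 2.6, the index $j$ found by the program satisfies $|y_i|<\frac12$ for all $i>j$. If $j<M$, exactly one seed opens level $j+1$. By Lemma 5.2(3), the program is unbiased with variance $O(M)$ at every point.

Thus $\mathcal A$ succeeds with probability at least $2/3$. By Lemma 5.2(2), its truncated answer then has $y_M\ge\frac12$ and decodes to the only matching sequence. So the original test passes with probability at least $\frac23-o(1)$.

**If $\phi$ has one satisfying assignment.** Let it lie in block $(i,b)$. The ciphertexts at level $i$ that open are those at $a_i$ and at $a'=b-b_i$. These two seeds are independent and uniform.

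Fix a block with no satisfying assignment. Replace each plaintext at level $i$ by one that names this block. Give it flag $1$ and string $s_{i,t}$ if $t\in\{a_i,a'\}$, and flag $0$ and the zero string otherwise. All decryptions stay the same, so the change is indistinguishable.

The program now depends on $(a_i,a')$ only through the set $\{a_i,a'\}$. The seed that the test decodes at level $i$ is computed from the program alone. It therefore equals $a_i$ with probability at most $\frac12+\frac1{2M}$. So the original test passes with probability at most $\frac12+o(1)$.

**Running time.** The program can be built and run within
$$T=2^nM^{-2}\,\mathrm{poly}(\lambda)\,\mathrm{poly}(n)+\mathrm{poly}(M).$$
Choose $\eta\le1$ so that the factor $\mathrm{poly}(\lambda)$ is at most $M^\delta$. Then choose $\zeta$ so that $2^nM^{-2}$ exceeds $(d\nu)^C$ and all the $\mathrm{poly}(M)$ costs above. Neither choice depends on the size of $\phi$.

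The test takes time $O(M^{2-2\delta}T)\le2^nM^{-\delta}\,\mathrm{poly}(n)$. By Lemma 2.3, this contradicts Circuit-SETH. □

## 6. REFERENCES

[1] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, 35(4), 2006.

[2] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11(2), 1983.

[3] A. Anshu, S. Ben-David, and S. Kundu. On query-to-communication lifting for adversary bounds. In *CCC*, 2021.

[4] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

[5] B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan, and K. Yang. On the (im)possibility of obfuscating programs. *Journal of the ACM*, 59(2), 2012.

[6] N. Bitansky and I. Gerichter. On the cryptographic hardness of local search. In *ITCS*, 2020.

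[7] N. Bitansky, O. Paneth, and A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. In *IEEE FOCS*, 2015.

[8] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[9] S. Dobzinski and J. Vondrák. From query complexity to computational complexity. In *ACM STOC*, 2012.

[10] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

[11] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *ACM STOC*, 1989.

[12] M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. In *ACM STOC*, 2014.

[13] V. Guruswami and A. Rudra. Soft decoding, dual BCH codes, and better list-decodable $\epsilon$-biased codes. ECCC TR08-036, 2008.

[14] P. Hubáček and E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. In *ACM-SIAM SODA*, 2017.

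[15] R. Ilango and A. Lombardi. Cryptography meets worst-case complexity: optimal security and more from iO and worst-case assumptions. ECCC TR25-072, 2025.

[16] R. Impagliazzo, V. Kabanets, A. Kolokolova, P. McKenzie, and S. Romani. Does looking inside a circuit help? In *MFCS*, 2017.

[17] D. Johnson, C. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 37(1), 1988.

[18] I. Komargodski, T. Moran, M. Naor, R. Pass, A. Rosen, and E. Yogev. One-way functions and (im)perfect obfuscation. In *IEEE FOCS*, 2014.

[19] M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[20] C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 48(3), 1994.

[21] C. Peikert and B. Waters. Lossy trapdoor functions and their applications. In *ACM STOC*, 2008.

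[22] W. Quach, H. Wee, and D. Wichs. Laconic function evaluation and applications. In *IEEE FOCS*, 2018.

[23] A. Sahai and B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. In *ACM STOC*, 2014.

[24] O. Shmueli and M. Zhandry. On one-shot signatures, quantum vs. classical binding, and obfuscating permutations. In *CRYPTO*, 2025.

[25] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[26] S. Zhang. Tight bounds for randomized and quantum local search. *SIAM Journal on Computing*, 39(3), 2009.
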